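# Tight Memory Bounds for Eventually Synchronizing Markov Decision Processes with Peer Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov decision process (MDP) can describe a large population of identical agents. It is limit-sure eventually synchronizing if, for every $\epsilon>0$, some strategy puts a fraction $1-\epsilon$ of the agents in a target set at one common round. Such strategies are known to need unbounded memory in general. We ask how much memory is saved if, in every round, each agent may look at $k$ random peers. We fix the MDP and measure memory by the number of modes.

(a) Every limit-sure winning MDP is of one of two kinds. Either one finite-memory strategy works for all $\epsilon$, or the optimal memory is $\Theta(\log\frac1\epsilon)$ without sampling and $\Theta(1+\log\log\frac1\epsilon/\log(k+1))$ for $k\ge1$. Deciding which case holds is PSPACE-complete.

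(b) Sampling saves no memory for sure winning, and no fixed sample size removes a need for infinite memory in almost-sure winning.

(c) For an MDP of the second kind, $N$ agents and fixed $k\geq1$, $O(\log\log N)$ modes synchronize all agents in $O(\log N)$ rounds with high probability. With $o(\log\log N)$ modes, synchronization within $e^{\sqrt N/2}$ rounds has vanishing probability.

## 1 Introduction

When many copies of an MDP run the same strategy, the probability of a state after $t$ rounds is the fraction of the copies that occupy it. Doyen, Massart and Shirmohammadi [7] asked whether this mass can be gathered in a target set at a single round. They distinguished three winning modes: exactly (*sure*), with arbitrarily small error under one strategy (*almost-sure*), and with arbitrarily small error under a family of strategies (*limit-sure*). All three problems are PSPACE-complete. In the worst case they need exponential, infinite and unbounded memory, respectively.

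Later work treats repeated synchronization [8], bounds on the error in losing instances [9], and games [6]. In all of it the agents run in isolation, and Doyen [6] names the lack of communication as the main limitation of the model. In population control [11], a central controller observes every agent, and the memory of individual agents plays no role.

We study the case where each agent sees a few random peers in every round. This cannot make a losing instance winning, because in the large-population limit the distribution of the peers is a known function of time. But the distribution carries information about the time, and keeping time is what the memory is used for. Can the population serve as its own clock?

We answer this for every MDP, up to constant factors that depend on the MDP. A combinatorial condition splits the limit-sure winning instances into *tame* and *critical* ones, and Table 1 gives the memory needed in each case. One bit from one peer per round already lowers the number of modes exponentially. This needs no random choices beyond the sampling, and it costs only a constant factor in time. No fixed sample size does asymptotically better.

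| Requirement | Tame | Critical |
|---|---|---|
| Error $\epsilon$, no sampling | $O(1)$ | $\Theta(\log\frac1\epsilon)$ |
| Error $\epsilon$, $k\ge1$ samples | $O(1)$ | $\Theta\big(1+\frac{\log\log(1/\epsilon)}{\log(k+1)}\big)$ |
| Almost-sure winning, fixed $k$ | finite | no finite number suffices |
| All $N$ agents, no sampling | $O(1)$ | $\Theta(\log N)$ |
| All $N$ agents, fixed $k\ge1$ | $O(1)$ | $\Theta(\log\log N)$ |

**Table 1.** Number of modes per agent. The last two rows require success with high probability within polynomially many rounds.

Doubly logarithmic state counts are familiar from leader election in population protocols [1,10], and we borrow ideas from that area. Our clock combines three known devices:

- an epidemic used as a timer [2];
- a small seed obtained by repeated squaring [10];
- amplification by majority [13,4].

The phase clocks of [2,10] keep asynchronous agents roughly in step, whereas we need agreement on one exact round. Exact clocks for synchronous sampling appear in [3], where each agent stores the whole clock value.

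Our lower bound uses the observation of [5,1] that states produced from frequent states remain fairly frequent for a while. We use it to reduce any protocol to an agent that only ever meets copies of itself. The main new step is a pumping lemma for such an agent (Lemma 4). It holds in every MDP that is not tame, and it concerns only the last rounds before synchronization. As a result, neither a long preparation nor a leader can circumvent the bound.

## 2 Markov Decision Processes and Sampling Protocols

We write $\mathcal D(S)$ for the set of probability distributions on a finite set $S$, and $1_S$ for the indicator function of $S$. The symbol $\log$ denotes the binary logarithm.

### 2.1 Markov decision processes

An MDP $\mathcal M=\langle Q,\mathsf A,\delta\rangle$ has finite sets of states and actions and a transition function $\delta:Q\times\mathsf A\to\mathcal D(Q)$. Let $\eta$ be its least positive transition probability. An *instance* is an MDP with an initial state $q_0$ and a target $T\subseteq Q$. Unless stated otherwise, constants depend on the instance and on nothing else.

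For $S\subseteq Q$, let $\mathsf{Pre}(S)$ be the set of states that have an action all of whose successors are in $S$. For $f:Q\to\mathbb R$, let
$$(\Phi f)(q)=\max_{a\in\mathsf A}\sum_{q'}\delta(q,a)(q')\,f(q').$$
Then $\Phi^h1_S(q)$ is the largest probability of being in $S$ exactly $h$ rounds after $q$. It equals $1$ if and only if $q\in\mathsf{Pre}^h(S)$.

Put $\mathrm{val}(S)=\sup_h\Phi^h1_S(q_0)$. The instance is *sure winning* if $q_0\in\mathsf{Pre}^h(T)$ for some $h$, and *limit-sure winning* if $\mathrm{val}(T)=1$.

We use the following *gap property*: the optimal probability of an event determined by the first $h$ transitions is either $1$ or at most $1-\eta^h$. Indeed, by backward induction some pure strategy is optimal, even among strategies with private random memory. Under a pure strategy, every possible path of length $h$ has probability at least $\eta^h$.

### 2.2 Sampling protocols

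Let $\mathsf{Mem}$ be a finite set of $m$ *modes*, one of them initial, and let $X=Q\times\mathsf{Mem}$ be the set of *local states*. A *protocol* with sample size $k\ge0$ is a function
$$\pi:X\times X^k\to\mathcal D(\mathsf A\times\mathsf{Mem}).$$
An agent reads its own local state and those of $k$ independent random peers. It then chooses an action and its next mode.

The *outcome* is the sequence $\mu_0,\mu_1,\dots\in\mathcal D(X)$, where $\mu_0$ is concentrated on $q_0$ and the initial mode, and
$$\mu_{t+1}(q',s')=\sum_{\substack{x=(q,s),\ a\\ x_1,\dots,x_k}}\mu_t(x)\,\mu_t(x_1)\cdots\mu_t(x_k)\;\pi(x,x_1,\dots,x_k)(a,s')\;\delta(q,a)(q').$$
This describes an infinite population. Finite populations are treated in Section 5.

A protocol is *pure* if all values of $\pi$ are Dirac distributions. It is *one-bit* if it reads the peers only through a fixed function $\mathsf{Mem}\to\{0,1\}$, the *displayed bit*. For $k=0$, protocols include the finite-memory strategies of [7], up to a constant factor in $m$. They also allow random memory updates.

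We write $\mu_t(T)$ for $\mu_t(T\times\mathsf{Mem})$. A protocol is *sure winning* if $\mu_t(T)=1$ for some $t$, and *almost-sure winning* if $\sup_t\mu_t(T)=1$. Let $\mathrm{mem}_k(\epsilon)$ be the least number of modes of a protocol with sample size $k$ that has $\mu_t(T)\ge1-\epsilon$ for some $t$.

By induction on $t$, every protocol satisfies
$$\sum_{(q,s)}\mu_t(q,s)f(q)\le\Phi^tf(q_0)\qquad\text{for all }f:Q\to\mathbb R. \tag{1}$$

### 2.3 Tame and critical instances

The *core* $R$ is the union of all sets $S\subseteq T$ such that $S\subseteq\mathsf{Pre}^r(S)$ for some $r\ge1$. Taking a common multiple of one such $r$ for each set, we fix $P\ge1$ with $R\subseteq\mathsf{Pre}^P(R)$. Mass in the core can therefore return to it every $P$ rounds without loss.

An instance is *tame* if it is sure winning or $\mathrm{val}(R)=1$. It is *critical* if it is limit-sure winning and not tame.

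*Example* [7, Fig. 1]. The states are $\mathsf{start}$, $\mathsf{wait}$, $\mathsf{goal}$ and $\mathsf{sink}$. An agent in the initial state $\mathsf{start}$ stays there or moves to $\mathsf{wait}$, each with probability $\frac12$. In $\mathsf{wait}$, action $a$ stays and action $b$ moves to $\mathsf{goal}$. From $\mathsf{goal}$, every action leads to the absorbing state $\mathsf{sink}$.

With target $\{\mathsf{wait}\}$ the instance is tame. With target $\{\mathsf{goal}\}$ the core is empty and the instance is critical: the agents must wait about $\log\frac1\epsilon$ rounds and then play $b$ together.

## 3 Clocks

In this section we ignore the MDP. A *clock* is a protocol on modes alone, in which some updates make the agent *ring*. Each agent starts with an input bit, which is $1$ with probability $p$. We want almost all agents to ring for the first time in the same late round.

**Lemma 1.** *Fix $p\in(0,1)$ and $K\ge1$, and write $\Lambda=\log\frac1\epsilon$. For all sufficiently small $\epsilon$ and all $k\ge1$, there is a pure one-bit clock with sample size $k$ and*
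$$O\Big(1+\frac{\log\Lambda}{\log(k+1)}\Big)$$
*modes, and a time $t^*$ with $K\Lambda\le t^*=O(\Lambda)$, such that an agent first rings at time $t^*$ with probability at least $1-\epsilon$. The constants and the threshold on $\epsilon$ depend only on $p$ and $K$.*

*Proof.* Each agent counts rounds within a short epoch. The number of elapsed epochs is recorded in the fraction of agents that carry a timer bit, and a vote in each epoch reads this fraction.

*Steps.* Let $b=\max(2,\lfloor k/2\rfloor+1)$. A *step* lasts two rounds, during which the displayed bits do not change. At its end, an agent replaces its displayed bit by a Boolean function of that bit and of $2b-2$ sampled bits. If $k\ge2$, all these samples are taken in the second round. If $k=1$, one is taken in each round, and the first is stored. The $2b-1$ inputs are independent and identically distributed.

*Parameters.* Let $d=\lceil\log_b\Lambda\rceil$. Let $u\geq0$ be the least integer such that $\xi=p^{2^u}$ satisfies $\log\frac1\xi\ge12K\Lambda/d$. Since $\Lambda/d\to\infty$ uniformly in $k$, for small $\epsilon$ we have
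$$\xi\le\tfrac1{32},\qquad \log\tfrac1\xi<24K\Lambda/d,\qquad u=O(\log\Lambda).$$
Put $\lambda_0=-\ln(1-\xi)$, so that $\xi\le\lambda_0\le2\xi$. Let $g\ge0$ be the integer with $2^g\lambda_0\in(\frac1{32},\frac1{16}]$, and write $g=7E+g_0$ with $0\le g_0\le6$. Then $g+4\le\log\frac1\xi<g+6$. Hence $4(E+1)\le\log\frac1\xi<12(E+1)$, which gives
$$K\Lambda\le(E+1)\,d\le6K\Lambda. \tag{2}$$

*The clock.* An agent keeps a timer bit $z$, initially its input, and a vote bit $w$. A *doubling* is a step that replaces $z$ by the disjunction of $z$ and one sampled timer bit. The agent runs the following program.

1. Replace $z$ by a conjunction of $2^u$ independent copies of $z$. With $v=\lfloor\log b\rfloor$, this takes $\lceil u/v\rceil$ steps, each a conjunction of at most $2^v$ inputs.
2. Perform $g_0$ doublings.
3. Repeat the following *epoch* forever. Perform seven doublings and copy $z$ to $w$. Then perform $d$ steps that replace $w$ by the majority of $2b-1$ vote bits. Finally, ring if $w=1$.

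A mode consists of a position in this program and three bits. All agents are at the same position at all times. There are $O(1+u/v+d)$ modes, as required. Let $t^*$ be the end of epoch $E+1$. By (2), $K\Lambda\le t^*=O(\Lambda)$.

*Correctness.* After line 1, the quantity $\lambda=-\ln\Pr(z=0)$ equals $\lambda_0$, and every doubling doubles it. When $z$ is copied in epochs $1,\dots,E$, we have $\Pr(z=1)\le\lambda\le\frac1{16}$. In epoch $E+1$ we have $\lambda>4$, so $\Pr(z=0)\le\frac1{16}$.

Call a vote *wrong* if it is $1$ in one of the first $E$ epochs, or $0$ in epoch $E+1$. A majority step changes the probability $\theta$ of a wrong vote to $\theta'\le\binom{2b-1}{b}\theta^b\le4^{b-1}\theta^b$. That is,
$$4\theta'\le(4\theta)^b. \tag{3}$$
Each vote starts with $\theta\le\frac1{16}$, so it ends with $\theta\le4^{-b^d}\le\epsilon^2$. The probability that an agent ends one of the first $E+1$ epochs with a wrong vote is at most $6K\Lambda\epsilon^2$, which is at most $\epsilon$ for small $\epsilon$. ∎

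*Remark.* If agents may toss a coin of arbitrary bias, the same bound on the number of modes holds for *every* prescribed time $t^*\geq1$. A time of at most one epoch is counted directly. Otherwise, write $t^*$ as a positive delay of at most one epoch followed by $E+1$ epochs, and draw $z$ during the delay with $\lambda=2^{-7E}/16$. The vote in epoch $e\le E$ starts with $\theta\le2^{-7(E-e)}/16$. By (3), the final errors of the first $E+1$ epochs sum to at most $\epsilon^2$.

## 4 Eventually Synchronization with Sampling

### 4.1 Sure eventually synchronization

The *mirror chain* of a protocol $\pi$ is the Markov chain on $X$ followed by an agent all of whose samples equal its own local state. For $x=(q,s)$, its transition matrix is
$$D\big(x,(q',s')\big)=\sum_a\pi(x,x,\dots,x)(a,s')\,\delta(q,a)(q').$$
This is the chain of a protocol with the same modes and no sampling. Keeping only the corresponding terms in the definition of the outcome gives
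$$\mu_{t+1}(y)\ge\mu_t(x)^{k+1}D(x,y)\qquad\text{for all }x,y\in X. \tag{4}$$

**Theorem 1.** *If some protocol with $m$ modes is sure winning, then so is a pure protocol with $m$ modes and no sampling.*

*Proof.* By (4) and induction, the support of $\mu_0D^t$ is contained in that of $\mu_t$. Replacing each $\pi(x,x,\dots,x)$ by one element of its support can only shrink the supports further. ∎

The exponential lower bound of [7, Theorem 2] therefore survives sampling. The MDPs used for that bound are won by playing one action until a fixed round and then another. By the remark in Section 3, error $\epsilon$ is achievable in those MDPs with one sample per round and $O(\log\log\frac1\epsilon)$ modes, whatever their size.

### 4.2 Almost-sure eventually synchronization

We first show that tame instances need only finite memory. The construction is that of [7, Lemma 9], and we record its rate of convergence.

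**Lemma 2.** *Let $S\subseteq\mathsf{Pre}^r(S)$ with $r\ge1$ and $\mathrm{val}(S)=1$. There is a pure strategy $\sigma$ that depends only on the current state and the time modulo $r$, together with a residue $h$ and constants $C_0>0$ and $\rho\in(0,1)$, with the following property. At every time $t\equiv h\pmod r$, the probability of being outside $S$ is at most $C_0\rho^t$.*

*Proof.* Take the product of $\mathcal M$ with a counter that decreases modulo $r$, and let
$$Z=\{(q,i)\mid 0\le i<r,\ q\in\mathsf{Pre}^i(S)\}.$$
Every state of $Z$ has an action that stays in $Z$.

Since $\mathrm{val}(S)=1$, the supremum defining it is approached within one residue class $h$. So $Z$ can be reached from $(q_0,h)$ with probability arbitrarily close to $1$. Finite MDPs have pure memoryless optimal strategies for reachability [12]. Let $\sigma$ follow such a strategy until it enters $Z$, and stay in $Z$ afterwards.

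The resulting finite Markov chain reaches $Z$ almost surely, so the probability of being outside $Z$ decays geometrically. At times $t\equiv h$ the counter is $0$, and being in $Z$ means being in $S$. ∎

For the converse, let $\gamma=\mathrm{val}(R)$. Since $1_R\le\Phi^P1_R$, the limits
$$v_h=\lim_{j\to\infty}\Phi^{h+jP}1_R\qquad(h\geq0)$$
exist and are approached from below. They satisfy
$$v_{h+P}=v_h,\qquad v_{h+1}=\Phi v_h,\qquad v_h(q_0)\le\gamma,\qquad v_h=1\text{ on }\mathsf{Pre}^h(R). \tag{5}$$
Call a state $q$, and every local state $(q,s)$, *bad* if $v_0(q)<1$.

**Lemma 3.** *Let $I=2^{|Q|}$. From a bad state, the following hold under every strategy.*

1. *After $P$ rounds the state is bad with probability at least $\eta^P$.*
2. *If $h_0,\dots,h_I$ are distinct multiples of $P$ in $[0,L]$, then for some $i$ the state at time $h_i$ is outside $T$ with probability at least $\eta^L/(I+1)$.*

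*Proof.* If $v_{h+1}(q)<1$, then by (5) every action at $q$ has a successor $q'$ with $v_h(q')<1$. Applying this $P$ times, starting from $v_P=v_0$, proves the first claim.

Suppose the second claim fails from a bad state $q$. Then the probability of being in $T$ at all the times $h_i$ exceeds $1-\eta^L$. By the gap property, some strategy achieves this with probability $1$.

Under that strategy, two of the $I+1$ distributions at the times $h_i$ have the same support $S\subseteq T$. Thus $S\subseteq\mathsf{Pre}^r(S)$, where $r$ is the difference of the two times, and so $S\subseteq R$. It follows that $q\in\mathsf{Pre}^{h_i}(R)$ for some $i$. By (5), $v_0(q)=v_{h_i}(q)=1$, a contradiction. ∎

The next lemma says that an isolated agent in a bad state may go around a cycle without noticing. It would then have to be on time for several deadlines at once, which Lemma 3 forbids. For a protocol with $m$ modes, put
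$$n=|Q|\,m,\qquad L=I\,nP=O(m).$$

**Lemma 4.** *There is a constant $c$ such that the mirror chain of any protocol with $m$ modes, started in any bad local state, is outside $T$ after exactly $L$ rounds with probability at least $2^{-cm}$.*

*Proof.* Start in a bad local state $x$. By Lemma 3(1), with probability at least $\eta^{nP}$ the chain is bad at all the times $0,P,\dots,nP$. On every such path, two of these $n+1$ local states coincide.

There are at most $n^3$ choices for the two times and the repeated local state. Hence there are a bad $y$ and multiples $\tau\ge0$ and $\ell>0$ of $P$, with $\tau+\ell\le nP$, such that
$$D^\tau(x,y)\,D^\ell(y,y)\ge\beta,\qquad\text{where }\beta=\eta^{nP}/n^3.$$
In particular, each of the two factors is at least $\beta$.

The numbers $h_i=L-\tau-i\ell$, for $0\le i\le I$, are distinct multiples of $P$ in $[0,L]$. Apply Lemma 3(2) to the chain started in $y$, and let $i$ be the index it provides. Consider the paths that go from $x$ to $y$ in $\tau$ rounds, return to $y$ after each of the next $i$ blocks of $\ell$ rounds, and are outside $T$ after $h_i$ further rounds. They have length $L$, and their total probability is at least
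$$\beta^{I+1}\,\frac{\eta^L}{I+1}=2^{-O(m)}.\qquad∎$$

**Lemma 5.** *If the instance is not tame, there is a constant $C$ such that every protocol with $m$ modes and sample size $k$ satisfies, for all $t$,*
$$1-\mu_t(T)\ \ge\ \begin{cases}2^{-Cm}&\text{if }k=0,\\[2pt] 2^{-(k+1)^{Cm}}&\text{if }k\ge1.\end{cases}$$

*Proof.* The instance is not sure winning, so (1) and the gap property give $1-\mu_t(T)\ge\eta^t$. This settles the case $t<L$.

Let $t\ge L$. Apply (1) with $f=v_0$ at time $t-L$. By (5), the bad local states have total mass at least $1-\gamma>0$ at that time.

If $k=0$, then $\mu_t=\mu_{t-L}D^L$, and Lemma 4 gives $1-\mu_t(T)\ge(1-\gamma)2^{-cm}$.

If $k\ge1$, choose a bad $x_0$ with $\mu_{t-L}(x_0)\ge(1-\gamma)/n$. There are at most $n^L$ paths of length $L$ from $x_0$. By Lemma 4, one of them, say $x_0x_1\dots x_L$, ends outside $T$ and has weight
$$W=\prod_{i<L}D(x_i,x_{i+1})\ge2^{-cm}n^{-L}. \tag{6}$$
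Applying (4) along this path yields
$$\mu_t(x_L)\ge\big(\mu_{t-L}(x_0)\,W\big)^{(k+1)^L}.$$
The base is at least $2^{-O(m^2)}$, and $L=O(m)$. The claim follows for a large enough $C$, independent of $k$. ∎

**Theorem 2.** *For almost-sure eventually synchronizing with sampling:*

1. *(Memory). An almost-sure winning protocol, with finitely many modes and finite sample size, exists if and only if the instance is tame. In that case a pure protocol without sampling suffices.*
2. *(Complexity). Deciding whether an instance is tame is PSPACE-complete, even among limit-sure winning instances.*

*Proof.* A sure winning instance is won by counting rounds. If $\mathrm{val}(R)=1$, apply Lemma 2 to $S=R$. The converse is Lemma 5.

The core can be computed in polynomial space by trying all $S\subseteq T$ and all $1\le r\le2^{|Q|}$. Deciding sure winning and deciding limit-sure winning are both PSPACE-complete [7, Theorems 2 and 4]. So tameness is in PSPACE.

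For hardness we reduce from sure winning. Given $(\mathcal M,q_0,T)$, take the disjoint union of $\mathcal M$ and the example of Section 2.3. Add a new initial state with a choice between moving to $q_0$ and moving to $\mathsf{start}$. Add a new action that leads from $T$ to $\mathsf{goal}$, and send all unspecified transitions to $\mathsf{sink}$.

With target $\{\mathsf{goal}\}$, the new instance is limit-sure winning through $\mathsf{start}$, and its core is empty. It is therefore tame exactly when it is sure winning. Since $\mathsf{start}$ is not sure winning, this holds exactly when $(\mathcal M,q_0,T)$ is sure winning. ∎

### 4.3 Limit-sure eventually synchronization

We now match Lemma 5. A critical instance can be won by a periodic strategy followed by a final manoeuvre of fixed length. The clock only has to signal when to switch.

**Lemma 6.** *In a critical instance, for all sufficiently small $\epsilon$, error $\epsilon$ is achieved at a time $O(\log\frac1\epsilon)$ by:*

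1. *a pure protocol without sampling and with $O(\log\frac1\epsilon)$ modes;*
2. *for every $k\ge1$, a pure one-bit protocol with $O(1+\log\log\frac1\epsilon/\log(k+1))$ modes.*

*Proof.* The sequence $\mathsf{Pre}^j(T)$ is ultimately periodic. Choose $j\geq0$ and $r\ge1$ such that $S=\mathsf{Pre}^j(T)$ satisfies $S=\mathsf{Pre}^r(S)$.

We have $\mathrm{val}(S)=1$, as in [7, Lemma 8]. Indeed, the gap property gives $\Phi^j1_T\le1-\eta^j(1-1_S)$, and hence
$$\Phi^{t+j}1_T(q_0)\le1-\eta^j\big(1-\mathrm{val}(S)\big)\qquad\text{for all }t\geq0.$$
The finitely many horizons below $j$ give probabilities less than $1$. So $\mathrm{val}(T)=1$ forces $\mathrm{val}(S)=1$.

Take $\sigma,h,C_0,\rho$ from Lemma 2. Let $\sigma_t$ be the strategy that follows $\sigma$ until the first time $t'\ge t$ with $t'\equiv h\pmod r$, and then leads the mass in $S$ to $T$ in exactly $j$ rounds. Choose a constant $K\ge1$ such that $C_0\rho^t\le\epsilon$ whenever $\epsilon\le\frac12$ and $t\ge K\log\frac1\epsilon$. For such $t$, the strategy $\sigma_t$ has error at most $\epsilon$ at time $t'+j$. Implementing it with a counter proves the first claim.

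For the second claim, the MDP supplies the input bit of the clock. If all distributions under $\sigma$ were Dirac, one of them would be concentrated in $S$, and the instance would be sure winning. So at some fixed time $t_0$, some state $\hat q$ has probability $p\in(0,1)$.

Each agent follows $\sigma$. At time $t_0$ it also starts the clock of Lemma 1, with input $1$ if its state is $\hat q$ and input $0$ otherwise. If it first rings at time $t$, it continues as $\sigma_t$ does. It keeps running the clock after ringing, so the clock bits evolve exactly as in Lemma 1. This multiplies the number of modes of the clock by a constant.

Couple such an agent with one that plays $\sigma_{t_0+t^*}$, using the same randomness for the transitions. Their paths coincide whenever the first ring occurs at time $t_0+t^*$. The error is therefore at most $2\epsilon$, and we replace $\epsilon$ by $\epsilon/2$. ∎

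Lemmas 5 and 6, together with the bound $1-\mu_t(T)\ge\eta^t$, give our main result.

**Theorem 3.** *For limit-sure eventually synchronizing in a fixed critical instance, as $\epsilon\to0$:*

1. *(Memory). We have $\mathrm{mem}_0(\epsilon)=\Theta(\log\frac1\epsilon)$ and, uniformly in $k\ge1$,*
$$\mathrm{mem}_k(\epsilon)=\Theta\Big(1+\frac{\log\log(1/\epsilon)}{\log(k+1)}\Big).$$
*The lower bounds hold for randomized protocols that see the whole local state of their peers. The upper bounds are attained by pure one-bit protocols.*
2. *(Time). These protocols synchronize after $O(\log\frac1\epsilon)$ rounds, and every protocol needs $\Omega(\log\frac1\epsilon)$ rounds.*

In particular, in a critical instance a bounded number of modes suffices exactly when the sample size is at least a fixed positive power of $\log\frac1\epsilon$.

## 5 Finite Populations

Now let $N$ agents start in $q_0$. In each round, every agent draws $k$ agents uniformly with replacement, possibly itself. It applies $\pi$ and makes its transition. All these random choices are independent, and all agents move simultaneously. The population is *synchronized* at time $t$ if all $N$ agents are in $T$.

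In a tame instance, a constant number of modes gives synchronization at a time $O(\log N)$ with probability at least $1-1/N$. This follows by counting rounds, or from Lemma 2 and a union bound. We therefore fix a critical instance. In this section constants may also depend on $k$.

For a sum $Y$ of at most $N$ independent Bernoulli variables, we use the Hoeffding and Chernoff bounds in the following forms:

- $\Pr(|Y-\mathbb EY|\ge N^{2/3})\le2e^{-2N^{1/3}}$;
- $\Pr(Y\ge2a)\le e^{-a/3}$ if $\mathbb EY\le a$;
- $\Pr(Y\le a)\le e^{-a/4}$ if $\mathbb EY\ge2a$.

**Lemma 7.** *A pure one-bit protocol with sample size $1$ and $O(\log\log N)$ modes synchronizes the population at a predetermined time $O(\log N)$, with probability $1-O(N^{-1/3})$.*

*Proof.* Use the protocol from the proof of Lemma 6, with the clock built for $\epsilon=N^{-2}$. In the notation of Lemma 1,
$$b=2,\qquad d=\lceil\log\log N\rceil+1,\qquad u+g=O(\log N/\log\log N).$$

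*The timer.* The input bits are independent. Given the configuration at the start of a step, the new bits are also independent. If a fraction $\zeta$ of the agents has $z=1$, a conjunction gives expected fraction $\zeta^2$, and a doubling gives $1-(1-\zeta)^2$. Both maps are $2$-Lipschitz on $[0,1]$.

There are $u+g+7$ such steps up to the vote of epoch $E+1$. Outside an event of probability $e^{-\Omega(N^{1/3})}$, the input and each of these steps deviate from their conditional expectation by at most $N^{-1/3}$. The fraction then stays within
$$2^{u+g+8}N^{-1/3}=o(1)$$
of its value in Lemma 1. For large $N$, each of the first $E+1$ votes thus starts with a wrong fraction $\theta\le\frac1{12}$.

*The votes.* After a majority step, the expected number of wrong votes is at most $3\theta^2N$. Apply the Chernoff bound with $a=\max(3\theta^2N,N^{1/4})$. Except with probability $e^{-N^{1/4}/3}$, the new fraction satisfies
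$$6\theta'\le\max\big((6\theta)^2,\,12N^{-3/4}\big).$$
After $d-1$ steps this gives $\theta\le2N^{-3/4}$. After the last step, the expected number of wrong votes is then at most $12N^{-1/2}$.

By Markov's inequality and a union bound over $O(\log N)$ epochs, all agents first ring at time $t_0+t^*$ with probability $1-O(N^{-1/2}\log N)$. On this event their paths coincide with those of $N$ coupled agents playing $\sigma_{t_0+t^*}$. Each of the latter misses the target with probability at most $N^{-2}$. ∎

**Lemma 8.** *For every $k\ge1$ there is $c_k>0$ such that the following holds for large $N$. Under any protocol with sample size $k$ and $m\le c_k\log\log N$ modes, and for every $t$, the population is synchronized at time $t$ with probability at most $e^{-\sqrt N}$. This remains true if the agents start in arbitrary, possibly different, modes.*

*Proof.* Let $q_i(t)$ be the state of agent $i$ at time $t$. Once the actions of a round are chosen, the transitions are independent. By induction, for every $f\ge0$,
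$$\mathbb E\prod_{i=1}^Nf\big(q_i(t)\big)\le\big(\Phi^tf(q_0)\big)^N. \tag{7}$$

If $t<L$, take $f=1_T$. By the gap property, the probability of synchronization is at most $(1-\eta^L)^N$. This suffices because $\eta^L=N^{-o(1)}$.

Let $t\ge L$, and fix $\kappa>0$ with $2^{1-\kappa}>1+\gamma$. Apply (7) at time $t-L$ with $f=1+v_0$. By (5), the right-hand side is at most $(1+\gamma)^N$. If fewer than $\kappa N$ agents are bad, the product is at least $2^{(1-\kappa)N}$. By Markov's inequality, this has probability $e^{-\Omega(N)}$.

Condition on any other configuration at time $t-L$. Some bad local state $x_0$ is held by a fraction at least $\varphi_0=\kappa/n$ of the agents. Take a path $x_0\dots x_L$ that ends outside $T$ and satisfies (6), and define
$$\varphi_{i+1}=\tfrac12\,\varphi_i^{\,k+1}D(x_i,x_{i+1}).$$
This sequence decreases. As in Lemma 5, for some constant $C'$,
$$\varphi_L\ge\big(\varphi_0W2^{-L}\big)^{(k+1)^L}\ge2^{-(k+1)^{C'm}}.$$
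If $c_k$ is small enough, the right-hand side is at least $N^{-1/4}$.

Suppose that at least $\varphi_iN$ agents are in $x_i$ at time $t-L+i$. Each of them independently moves to $x_{i+1}$ with probability at least $\varphi_i^{\,k}D(x_i,x_{i+1})$. The expected number that do so is at least $2\varphi_{i+1}N$. So at least $\varphi_{i+1}N$ do, except with probability $e^{-N^{3/4}/4}$.

Hence some agent is in $x_L$ at time $t$, except with total probability $e^{-\Omega(N)}+Le^{-N^{3/4}/4}\le e^{-\sqrt N}$. ∎

**Theorem 4.** *Fix a critical instance and a sample size $k$. Let $m^*(N)=\log N$ if $k=0$, and $m^*(N)=\log\log N$ if $k\ge1$. There are constants $0<c_k<C_k$ such that, for large $N$:*

1. *(Upper bound). A pure protocol with at most $C_k\,m^*(N)$ modes synchronizes all $N$ agents at a time $O(\log N)$, with probability $1-O(N^{-1/3})$.*
2. *(Lower bound). With at most $c_k\,m^*(N)$ modes, the probability that the population is synchronized at some time $t\le e^{\sqrt N/2}$ is at most $e^{-\sqrt N/2}$, whatever the initial modes.*

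*Proof.* For $k\ge1$, use Lemmas 7 and 8 and a union bound over $t\ge1$. Time $0$ does not contribute, since $q_0\notin T$.

For $k=0$, the upper bound follows from Lemma 6(1) with $\epsilon=N^{-2}$. For the lower bound, the agents are independent, and Lemma 5 applies to each of them with its own initial mode. At any given time, synchronization therefore has probability at most $(1-2^{-Cm})^N$. This is at most $e^{-\sqrt N}$ when $m\le(\log N)/(2C)$, and the same union bound concludes. ∎
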